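\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\top}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sopt}{\mathrm{sopt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fix}{\mathrm{err}_{\mathrm{fix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{CKQ-SVD: Compressing the Key Cache with\\ Relative-Error Guarantees under the Causal Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank projection is a standard way to shrink the key--value (KV) cache of a transformer. The KQ-SVD theorem of Lesens, Rakhshan and Rabusseau gives the best projection for the full matrix of query--key scores. A decoder evaluates only the causal part of this matrix, and on that part KQ-SVD can be arbitrarily far from optimal. We introduce CKQ-SVD, a closed-form, one-pass extension of KQ-SVD to causal masks. It stores $\ell$ numbers per key, and its squared error is at most $(\ell+1)/(\ell+1-R)$ times that of the best rank-$R$ factorization of the causal scores, for every $R\le\ell$, every input and every sequence length. Without a mask it reduces to KQ-SVD and is exactly optimal. We prove that no deterministic online linear method has a better factor, that the exact causal optimum is NP-hard to compute, and that the best position-independent projection is NP-hard to approximate even within an exponential factor. The guarantee carries over to the attention distributions after the softmax.
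\end{abstract}

\section{Introduction}

An autoregressive transformer \citep{vaswani} keeps the key and value of every past token. At long context this cache accounts for much of the memory used in inference. Low-rank methods reduce the cost by replacing each $d$-dimensional key with a shorter code.

\citet{kqsvd} proposed choosing the code so as to preserve the scores $KQ^\ts$. Their main theorem (Theorem~2 there) minimizes $\|KAB^\ts Q^\ts-KQ^\ts\|_F$ over $A,B\in\R^{d\times R}$ in closed form. The solution is exact, but the objective pairs every key with every query, whereas a decoder never shows a query a later key. A direction that no remaining query will read can be dropped for free, and its place in the cache can be reused. The unmasked objective cannot express this.

In this work we extend their theorem to causal attention. We split the sequence into $n$ blocks and let each block of queries see the keys up to its own block. Thus $n=1$ is the problem of \citet{kqsvd}, and one token per block is the usual causal mask. Our benchmark $\opt_R$ is the least squared error on the visible scores when every key and every query may be replaced by an arbitrary vector in $\R^R$, chosen in hindsight. We obtain the following results.
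\begin{itemize}
\item We give a closed-form method, causal KQ-SVD (CKQ-SVD), with $\ell$ numbers per key and error at most $\frac{\ell+1}{\ell+1-R}\opt_R$ (Theorem~\ref{thm:main}). The factor is at most $R+1$ for $\ell=R$, at most $2$ for $\ell=2R-1$, and at most $1+\epsilon$ for $\ell=R+\lceil R/\epsilon\rceil$. The case $n=1$, $\ell=R$ of the theorem is the KQ-SVD theorem.
\item We show that KQ-SVD has no finite factor for any $\ell<d$ (Theorem~\ref{thm:gap}), and that our factor is the best possible for deterministic online linear methods (Theorem~\ref{thm:online}).
\item We prove that, unless $\mathrm P=\mathrm{NP}$, an efficient method with such a guarantee must give up both exactness and the use of a single pair $(A,B)$ (Theorem~\ref{thm:hard}).
\item We extend the guarantee to post-softmax attention distributions (Theorem~\ref{thm:softmax}), to grouped-query attention, and to estimated query statistics (Corollary~\ref{cor:est}).
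\end{itemize}

\section{Related Works}

\paragraph{Low-rank compression of the KV cache.}
Several methods since KQ-SVD solve related weighted problems. SAKI-RoPE \citep{saki} gives the exact minimizer under a model with independent queries and keys. AttSVD \citep{attsvd} minimizes the unmasked score error separately for each prompt. BELT \citep{belt} derives a closed form for an approximate output objective. Closest to our update rule is iS-KV \citep{iskv}, which revises the basis and the stored coordinates together by incremental SVD. To our knowledge, none of these methods has an approximation guarantee against the optimum under the causal mask.

\paragraph{Masked and structured low-rank approximation.}
Low-rank approximation with a general mask is NP-hard \citep{gillis}. Causal masks are the monotone missing data patterns of \citet{mmw}. Their polynomial-time algorithm (Corollary~25 there) uses rank $R\cdot\mathrm{poly}(\log T/\epsilon)$ on $T\times T$ matrices and has an additive error proportional to $\epsilon$ times the squared norms of the data and of the optimal solution. The relative-error algorithm of \citet{rsw} takes time exponential in the number of distinct columns of the mask, which here is $n$. The standard dyadic partition of the mask into rectangles gives error at most $\opt_R$, but with rank of order $R\log n$.

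Our approximations are semiseparable matrices, or time-varying state-space models \citep{dewilde,daogu}. \citet{dewilde} solve model reduction for such systems in the Hankel norm, which is an operator-norm criterion. For the different class of hierarchically semiseparable matrices, \citet{amsel} obtain a factor in squared Frobenius norm that is logarithmic in the matrix size.

\paragraph{Positioning of CKQ-SVD.}
We combine the formula of \citet{kqsvd} with the shrinkage step of Frequent Directions \citep{liberty,fd}. We also borrow that work's idea of charging the error to the total shrinkage. Frequent Directions attains the same factor for unmasked approximation in a fixed metric, where it outputs a subspace on which the data are projected afterwards. In our setting the metric changes at each step, keys are encoded on arrival and never read again, and the competitor need not use a fixed subspace. The proof of Theorem~\ref{thm:main} shows that these differences cost nothing. We were also guided by the analogy with weighted paging, where the same ratio and a similar uniform charge appear \citep{sleator,young}. As far as we know, ours is the first polynomial-time relative-error guarantee for causal masks in which neither the rank nor the factor grows with the sequence length.

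\section{Preliminary}

\subsection{Notations}
We write $M^+$ for the pseudo-inverse, $\mathcal R(M)$ for the column space, $e_i$ for the coordinate vectors and $\preceq$ for the positive semidefinite (PSD) order. If $M$ has real nonnegative eigenvalues, as a product of two PSD matrices does, then $\tail_R(M)$ is the sum of all its eigenvalues except the $R$ largest. We use two standard facts. First, $MN$ and $NM$ have the same nonzero eigenvalues. Second, by Ky Fan's principle, $\tr((I-\Pi)M)\ge\tail_R(M)$ whenever $M$ is PSD and $\Pi$ is an orthogonal projector of rank at most $R$.

\subsection{Background}
Fix one attention head. Its keys and queries, after any rotary embedding, are the rows of nonempty blocks $K_1,\dots,K_n$ and $Q_1,\dots,Q_n$. Each block has $d$ columns, and there are $T$ rows in total. The queries in $Q_t$ see the keys in $K_1,\dots,K_t$. The \emph{ordinary causal mask} is the case of one key and one query per block. Subscripts such as $K_{\le t}$ and $Q_{\ge t}$ denote vertical stacks of blocks, and
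\[
G_t=Q_{\ge t}^\ts Q_{\ge t}\in\R^{d\times d}
\]
is the Gram matrix of the queries that remain at time $t$. The benchmark is
\begin{equation}\label{eq:opt}
\opt_R=\inf_{Z,Y}\ \sum_{1\le s\le t\le n}\|Z_sY_t^\ts-K_sQ_t^\ts\|_F^2 ,
\end{equation}
where $Z_s$ and $Y_t$ are arbitrary matrices with $R$ columns. It covers all encodings of keys and queries into $\R^R$, including nonlinear and position-dependent ones. Taking $Q_{\ge1}=I$ shows that \eqref{eq:opt} includes low-rank approximation of an arbitrary matrix under a block-triangular mask.

\subsection{Cache compression with KQ-SVD}
Let $K=K_{\le n}$ and $Q=Q_{\ge1}$, and let $\hat U$ hold the top $R$ left singular vectors of $KQ^\ts$. KQ-SVD takes
\begin{equation}\label{eq:kqsvd}
A=K^+\hat U,\qquad B=K^\ts\hat U,
\end{equation}
stores $KA$, and multiplies queries by $B$. Under the mask, a fixed pair with product $S=AB^\ts$ has error
\[
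\fix(S)=\sum_{s\le t}\|K_s(S-I)Q_t^\ts\|_F^2 .
\]

\section{Methodology}

We first explain why \eqref{eq:kqsvd} has no literal analogue under the mask. We then describe the compressed cache and give the closed form.

\subsection{Motivation}
One might hope to compute $\opt_R$ exactly, or at least to find a good fixed pair $(A,B)$. The next theorem, proved in Appendix~\ref{app:hard}, rules out both unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
For rational inputs and the ordinary causal mask on $n$ tokens:
\begin{enumerate}
\item[(a)] it is NP-hard to approximate $\inf\{\fix(S):\rank S\le1\}$ within a factor $2^n$;
\item[(b)] with $R$ part of the input, it is NP-hard to compute $\opt_R$, even within a factor $1+1/p(n)$ for a fixed polynomial $p$.
\end{enumerate}
\end{theorem}

We therefore let the pair depend on the block and aim for a multiplicative guarantee.

\subsection{Proposed Method}
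A \emph{scheme of width $\ell$} is a sequence of pairs $A_t,B_t\in\R^{d\times\ell}$. It starts from $B_0=0$ and an empty cache $C_0$, and sets
\begin{equation}\label{eq:cache}
C_t=\begin{bmatrix}C_{t-1}B_{t-1}^\ts\\ K_t\end{bmatrix}A_t,
\qquad
\err=\sum_{t=1}^n\|(C_tB_t^\ts-K_{\le t})Q_t^\ts\|_F^2 .
\end{equation}
The cache holds $\ell$ numbers per key. At block $t$ its old rows are multiplied by the $\ell\times\ell$ matrix $F_t=B_{t-1}^\ts A_t$, which costs as much as scoring $\ell$ queries. The rows $K_tA_t$ are then appended, and the queries are multiplied by $B_t$.

Rewriting old rows gives a scheme no advantage over the benchmark. This is a version of the closure property of semiseparable matrices \citep{vandebril}.

\begin{lemma}\label{lem:append}
For every scheme of width $\ell$ and every $\eta>0$ there are $A'_t,B'_t\in\R^{d\times\ell}$ with
\[
\sum_{s\le t}\|(K_sA'_s)(Q_tB'_t)^\ts-K_sQ_t^\ts\|_F^2\le\err+\eta .
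\]
In particular, $\opt_\ell\le\err$.
\end{lemma}
\begin{proof}
The scheme approximates $K_sQ_t^\ts$ by $K_sA_sF_{s+1}\cdots F_tB_t^\ts Q_t^\ts$. Replace every $F_t$ in this expression by $F'_t=F_t+\zeta I$. For all sufficiently small $\zeta>0$, every $F'_t$ is invertible and the error grows by at most $\eta$. With $\Phi_t=F'_1\cdots F'_t$, take $A'_s=A_s\Phi_s^{-1}$ and $B'_t=B_t\Phi_t^\ts$.
\end{proof}

The lemma gives an append-only cache, but the $\Phi_t$ may be ill-conditioned, so we work with \eqref{eq:cache}.

\subsection{CKQ-SVD: Near-optimal causal attention factorization}
For $t=1,\dots,n$, stack the previous decoder on the new keys:
\[
X_t=\begin{bmatrix}B_{t-1}^\ts\\K_t\end{bmatrix}.
\]
This matrix has at least $\ell+1$ rows. Let $\lambda_{t,1}\ge\lambda_{t,2}\ge\cdots$ be the eigenvalues of $X_tG_tX_t^\ts$, and let $\hat U_t$ hold orthonormal eigenvectors for the first $\ell$ of them. These are the top left singular vectors of $X_tQ_{\ge t}^\ts$. Define
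\[
\tau_t=\sum_{i>\ell}\lambda_{t,i},\qquad
\delta_t=\begin{cases}\lambda_{t,\ell+1}&t<n,\\0&t=n,\end{cases}\qquad
D_t=\diag\Big(\sqrt{1-\delta_t/\lambda_{t,i}}\Big)_{i\le\ell},
\]
where the $i$th entry of $D_t$ is $0$ if $\lambda_{t,i}=0$. CKQ-SVD is the scheme
\begin{equation}\label{eq:ckq}
A_t=X_t^+\hat U_tD_t,\qquad B_t=X_t^\ts\hat U_tD_t .
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le R\le\ell\le d$, and put $\tau=\sum_t\tau_t$ and $\delta=\sum_t\delta_t$. For all keys and queries, CKQ-SVD satisfies
\begin{equation}\label{eq:two}
\err\le\tau+\ell\delta
\qquad\text{and}\qquad
\opt_R\ge\tau+(\ell-R)\delta .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\err\ \le\ \opt_R+R\delta\ \le\ \frac{\ell+1}{\ell+1-R}\,\opt_R .
\end{equation}
If $n=1$ and $\ell=R$, then $\err=\opt_R$.
\end{theorem}

\begin{proof}
Put $W_t=\hat U_tD_t$, so that $\|W_t\|_2\le1$ and $B_t=X_t^\ts W_t$. Each nonzero column of $W_t$ is an eigenvector of $X_tG_tX_t^\ts$ with positive eigenvalue, so it lies in $\mathcal R(X_t)$. Hence $X_tA_t=W_t$. Define
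\[
\Delta_t=X_t^\ts X_t-B_tB_t^\ts=X_t^\ts(I-W_tW_t^\ts)X_t\succeq0 .
\]
Since $X_t^\ts X_t=B_{t-1}B_{t-1}^\ts+K_t^\ts K_t$, these matrices telescope:
\begin{equation}\label{eq:tele}
\sum_{s\le t}\Delta_s=K_{\le t}^\ts K_{\le t}-B_tB_t^\ts .
\end{equation}
Up to zeros, $\Delta_tG_t$ has the eigenvalues of $(I-W_tW_t^\ts)X_tG_tX_t^\ts$. By the choice of $D_t$ these are
\begin{equation}\label{eq:spec}
\underbrace{\delta_t,\dots,\delta_t}_{\ell\text{ times}},\ \lambda_{t,\ell+1},\ \lambda_{t,\ell+2},\ \dots
\end{equation}

\emph{Upper bound on $\err$.} We show by induction that
\begin{equation}\label{eq:inv}
C_t^\ts C_t\preceq I\qquad\text{and}\qquad C_t^\ts K_{\le t}=B_t^\ts .
\end{equation}
Both statements hold for $t=0$. Let $J_t=\diag(C_{t-1},I)$, which for $t=1$ means $J_1=[\,0\ \ I\,]$. The induction hypothesis gives $J_t^\ts J_t\preceq I$ and $J_t^\ts K_{\le t}=X_t$. By \eqref{eq:cache}, $C_t=J_tX_tA_t=J_tW_t$. Therefore $C_t^\ts C_t\preceq W_t^\ts W_t\preceq I$ and $C_t^\ts K_{\le t}=W_t^\ts X_t=B_t^\ts$, which proves \eqref{eq:inv}.

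Let $E_t=K_{\le t}-C_tB_t^\ts$. By \eqref{eq:inv} and \eqref{eq:tele},
\[
E_t^\ts E_t=K_{\le t}^\ts K_{\le t}-2B_tB_t^\ts+B_tC_t^\ts C_tB_t^\ts\preceq\sum_{s\le t}\Delta_s .
\]
Exchanging the order of summation and using \eqref{eq:spec}, we get
\begin{equation}\label{eq:upper}
\err=\sum_t\tr(E_t^\ts E_t\,Q_t^\ts Q_t)\le\sum_s\tr(\Delta_sG_s)=\tau+\ell\delta .
\end{equation}

\emph{Lower bound on $\opt_R$.} Fix any $Z,Y$ in \eqref{eq:opt} and call their error $\mathcal E$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal R(Y_{\ge t})$, and set $N_t=Q_{\ge t}^\ts(I-\Pi_t)Q_{\ge t}$. For $x\in\R^d$,
\[
x^\ts N_tx=\min_{z\in\R^R}\|Q_{\ge t}x-Y_{\ge t}z\|_2^2 .
\]
Applying this identity to each key gives
\begin{equation}\label{eq:comp}
\mathcal E=\sum_t\|Z_tY_{\ge t}^\ts-K_tQ_{\ge t}^\ts\|_F^2\ge\sum_t\tr(K_t^\ts K_tN_t).
\end{equation}
Deleting rows from a least-squares problem cannot increase its value, so
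\begin{equation}\label{eq:mono}
N_1\succeq N_2\succeq\cdots\succeq N_n\succeq0 .
\end{equation}
Since $\rank\Pi_t\le R$, Ky Fan's principle gives, for every PSD matrix $M$,
\begin{equation}\label{eq:kyfan}
\tr(MN_t)=\tr\big((I-\Pi_t)Q_{\ge t}MQ_{\ge t}^\ts\big)\ge\tail_R(MG_t).
\end{equation}
Substitute $K_t^\ts K_t=X_t^\ts X_t-B_{t-1}B_{t-1}^\ts$ in \eqref{eq:comp}, then apply \eqref{eq:mono} and \eqref{eq:kyfan}:
\begin{align}
\mathcal E&\ge\sum_{t\le n}\tr(X_t^\ts X_tN_t)-\sum_{t<n}\tr(B_tB_t^\ts N_{t+1})\nonumber\\
&\ge\sum_{t<n}\tr(\Delta_tN_t)+\tr(X_n^\ts X_nN_n)\nonumber\\
&\ge\sum_{t<n}\tail_R(\Delta_tG_t)+\tail_R(X_n^\ts X_nG_n).\label{eq:lower}
\end{align}
For $t<n$ the list \eqref{eq:spec} is nonincreasing, so $\tail_R(\Delta_tG_t)=\tau_t+(\ell-R)\delta_t$. The last term of \eqref{eq:lower} equals $\sum_{i>R}\lambda_{n,i}\ge\tau_n$, and $\delta_n=0$. Thus $\mathcal E\ge\tau+(\ell-R)\delta$, which completes the proof of \eqref{eq:two}.

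\emph{Conclusion.} The two bounds give $\err\le\opt_R+R\delta$. Since $\tau\ge\delta$, the second also gives $(\ell+1-R)\delta\le\opt_R$, and \eqref{eq:main} follows. If $n=1$ and $\ell=R$, then $\delta=0$, so $\err\le\opt_R$. Lemma~\ref{lem:append} gives the reverse inequality.
\end{proof}

For $n=1$ and $\ell=R$, formula \eqref{eq:ckq} is \eqref{eq:kqsvd}, except that columns belonging to zero singular values are set to zero. Those columns do not affect the scores. Theorem~\ref{thm:main} therefore contains the KQ-SVD theorem. For general $n$, the numbers $\tau$ and $\delta$ computed during the run certify a lower bound on $\opt_R$ for the given input.

Step $t$ needs a square root of $G_t$ and thin SVDs of $X_t$ and $X_tG_t^{1/2}$. The total cost is $\mathcal O(Td^2+nd^3)$. With blocks of at least $d$ tokens this is $\mathcal O(Td^2)$, the cost of KQ-SVD.

The method can be used in two ways. In a calibration phase, $K_t$ and $Q_t$ pool the calibration tokens whose positions fall in block $t$. The $n$ pairs $(A_t,B_t)$ are stored once and shared by all requests, and the guarantee refers to the pooled data, as it does for KQ-SVD. Alternatively, step $t$ reads only $B_{t-1}$, $K_t$ and $G_t$, so it can run during decoding on the actual keys. In that case $G_t$ must be estimated (Section~\ref{sec:est}).

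\section{Theoretical analysis}

We compare CKQ-SVD first with KQ-SVD and then with other online methods. We then treat the softmax, grouped queries and estimated query statistics. Throughout, $\rho=(\ell+1)/(\ell+1-R)$.

\subsection{Comparing KQ-SVD and CKQ-SVD}
We use the following construction twice. Given vectors $x_t,y_t\in\R^d$ for $t\le n$ and $0<\epsilon<1$, the \emph{scaled instance} has $K_t=\epsilon^{-t}x_t^\ts$ and $Q_t=\epsilon^{t}y_t^\ts$. For this instance,
\begin{equation}\label{eq:scaled}
\fix(S)=\sum_{s\le t}\epsilon^{2(t-s)}\big(x_s^\ts(S-I)y_t\big)^2 .
\end{equation}

\begin{theorem}\label{thm:gap}
Let $d\ge2$ and use the ordinary causal mask.
\begin{enumerate}
\item[(a)] There are unit-norm keys and queries on which CKQ-SVD of width $1$ has error $0$, while KQ-SVD of any rank $r<d$ has error at least $(d-r)/2$.
\item[(b)] For every $\eta>0$ there is an input on which CKQ-SVD of width $1$ has error at most $\eta$, while every fixed pair of rank $r<d$ has error at least $d-r$.
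\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $n=d$ and $K=Q=I$. The scalars $Z_s=\zeta^{-s}$ and $Y_t=\zeta^t$ with $\zeta\to0$ show that $\opt_1=0$, so CKQ-SVD is exact by Theorem~\ref{thm:main}. KQ-SVD returns an orthogonal projector $S=\hat U\hat U^\ts$ of rank $r$. Since $S-I$ is symmetric, $\fix(S)\ge\frac12\|S-I\|_F^2=(d-r)/2$.

(b) Take the scaled instance in which $(x_t,y_t)$ runs through all $n=d^2$ pairs $(e_i,e_j)$. The terms $s=t$ in \eqref{eq:scaled} give $\fix(S)\ge\|S-I\|_F^2\ge d-r$. The scalars $Z_s=\zeta^{-s}x_s^\ts y_s$ and $Y_t=\zeta^t$ with $\zeta\to0$ give $\opt_1\le n^2\epsilon^2/2$. By Theorem~\ref{thm:main}, CKQ-SVD has error at most $n^2\epsilon^2$, which is below $\eta$ for small $\epsilon$.
\end{proof}

We do not claim that CKQ-SVD is better on every input. During calibration one can compute both solutions and keep the one with smaller error. The result is never worse than KQ-SVD and still satisfies \eqref{eq:main}.

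\subsection{Comparing CKQ-SVD with other online methods}
An \emph{online linear method of width $\ell$} may know $n$ and all the queries in advance. After reading $K_t$, it sets $C_t=\diag(C_{t-1},I)W_t$ and outputs the scores $C_tY_t^\ts$ for block $t$. The matrices $W_t$ and $Y_t$ have $\ell$ columns and may depend in any way on the queries and on $K_1,\dots,K_t$. This class contains CKQ-SVD, incremental SVD, and every append-only cache filled online and read by inner products.

\begin{theorem}\label{thm:online}
Let $1\le R\le\ell<n$. For every deterministic online linear method of width $\ell$, there is an input with $d=\ell+1$ on which its error is positive and at least $(1-\ell/n)\,\rho\,\opt_R$.
\end{theorem}
\begin{proof}
Let $Q_t=0$ for $t<n$ and $Q_n=I$. Let $P_t$ be the orthogonal projector onto $\mathcal R(C_t)$, and set $S_t=K_{\le t}^\ts P_tK_{\le t}$ and $S_0=0$. Since $\rank S_t\le\ell<d$, we may choose $K_{t+1}=k^\ts$ with $k$ a unit vector in $\ker S_t$.

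We claim that $S_t\preceq I$ for all $t$. The update rule gives $P_{t+1}\preceq\diag(P_t,1)$, hence $S_{t+1}\preceq S_t+kk^\ts$. If $S_t\preceq I$, then $S_t+kk^\ts\preceq I$ because $S_tk=0$. This proves the claim.

It follows that $\tr S_n\le\ell$. The columns of the final output lie in $\mathcal R(C_n)$, so the error is at least
\[
\|(I-P_n)K_{\le n}\|_F^2=n-\tr S_n\ge n-\ell .
\]
The $\ell+1$ squared singular values of $K_{\le n}$ sum to $n$. Truncating its SVD therefore gives $\opt_R\le n(\ell+1-R)/(\ell+1)=n/\rho$.
\end{proof}

Letting $n\to\infty$ shows that $\rho$ is the optimal factor in this class for every pair $R\le\ell$.

\subsection{Handling the softmax}
The softmax ignores a constant added to all the scores of a query, so $\err$ still counts some harmless errors. A distance between the attention distributions themselves is that of \citet{aitchison},
\[
\dist(p,\tilde p)=\min_{c\in\R}\|\log p-\log\tilde p-c\mathbf 1\|_2 .
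\]
For a query $q$, let $p_q$ and $\tilde p_q$ be the softmax of its exact and approximate visible scores, each divided by $\sqrt d$. Let $\sopt_R$ be the infimum of $\sum_q\dist(p_q,\tilde p_q)^2$ over all rank-$R$ scores $Z_sY_t^\ts$. Let $V$ be the value matrix and $W^O$ the output matrix of the head. For $q$ in block $t$, the outputs are $o_q=p_q^\ts V_{\le t}W^O$ and $\tilde o_q=\tilde p_q^\ts V_{\le t}W^O$.

\begin{theorem}\label{thm:softmax}
Let $1\le R\le\ell\le d$. A one-pass variant of CKQ-SVD, which stores $\ell$ numbers per key and two running means, satisfies
\[
\sum_q\dist(p_q,\tilde p_q)^2\le\rho\,\sopt_R .
\]
Moreover,
\[
\sum_q\mathrm{KL}(p_q\,\|\,\tilde p_q)\le\frac\rho4\,\sopt_R,
\qquad
\sum_q\|o_q-\tilde o_q\|_2^2\le\frac\rho4\,\|VW^O\|_2^2\,\sopt_R .
\]
\end{theorem}
\begin{proof}
Let $H$ be the classical Helmert transform: $(Hx)_1=0$ and
\[
(Hx)_j=\sqrt{\frac{j-1}{j}}\Big(x_j-\frac1{j-1}\sum_{i<j}x_i\Big),\qquad j\ge2 .
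\]
It is lower triangular, so it commutes with taking prefixes, and we use the same letter for all lengths. Its nonzero rows form an orthonormal basis of $\mathbf 1^\perp$. Hence, if $e$ is the vector of visible score errors of $q$, then
\begin{equation}\label{eq:helm}
\dist(p_q,\tilde p_q)^2=\|He\|_2^2/d .
\end{equation}
Let $K'=HK$, split into the same blocks, and let $\opt'_R$ be the benchmark \eqref{eq:opt} for the keys $K'$. By \eqref{eq:helm}, any pair $(Z,Y)$ yields a pair $(HZ,Y)$ whose error for $K'$ is $d\sum_q\dist(p_q,\tilde p_q)^2$. Thus $\opt'_R\le d\cdot\sopt_R$.

Run CKQ-SVD on $K'$, obtaining caches $C'_t$, decoders $B_t$ and error $\err'$. The first row of $C'_t$ is zero, because the first row of $K'$ is. We store instead the unique matrix $C_t$ with first row zero and $HC_t=C'_t$. Its rows satisfy
\[
c_j=\frac1{j-1}\sum_{i<j}c_i+\sqrt{\frac j{j-1}}\;c'_j ,\qquad j\ge 2.
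\]
This recursion commutes with right multiplication. So the old rows of $C_t$ are $C_{t-1}F_t$, and the new rows need only running means of the keys and of the cache. With scores $C_tB_t^\ts Q_t^\ts$, identity \eqref{eq:helm} and Theorem~\ref{thm:main} give
\[
\sum_q\dist(p_q,\tilde p_q)^2=\err'/d\le\rho\,\opt'_R/d\le\rho\,\sopt_R .
\]

The Hessian of log-sum-exp is $\diag(p)-pp^\ts$. Its absolute row sums are $2p_i(1-p_i)\le\frac12$, so its norm is at most $\frac12$. The softmax is the gradient of log-sum-exp, and the KL divergence is its Bregman divergence. After shifting the scores optimally, we obtain $\|p-\tilde p\|_2\le\frac12\dist(p,\tilde p)$ and $\mathrm{KL}(p\|\tilde p)\le\frac14\dist(p,\tilde p)^2$. Together with $\|V_{\le t}W^O\|_2\le\|VW^O\|_2$, these give the last two bounds.
\end{proof}

The last two bounds are in terms of $\sopt_R$. They do not assert near-optimality for the KL or output objectives themselves.

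\subsection{Handling grouped and estimated queries}\label{sec:est}
In grouped-query attention, let $Q_t$ stack the block-$t$ queries of all heads that share a key head, as \citet{kqsvd} do for $n=1$. Theorems~\ref{thm:main} and~\ref{thm:softmax} apply unchanged. The benchmark already lets each head encode its queries differently, and no rank assumption on the queries is needed.

During decoding the future queries are unknown. A spectral estimate of their Gram matrices is enough.

\begin{corollary}\label{cor:est}
If CKQ-SVD is run with matrices $\tilde G_t$ such that $G_t\preceq\tilde G_t\preceq\kappa G_t$ for all $t$, then $\err\le\kappa\rho\,\opt_R$.
\end{corollary}
\begin{proof}
Let $\tau$ and $\delta$ come from this run. Identities \eqref{eq:tele} and \eqref{eq:inv} still hold, and \eqref{eq:spec} now describes $\Delta_t\tilde G_t$. As in \eqref{eq:upper},
\[
\err\le\sum_t\tr(\Delta_tG_t)\le\sum_t\tr(\Delta_t\tilde G_t)=\tau+\ell\delta .
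\]
For PSD $M$ we have $M^{1/2}\tilde G_tM^{1/2}\preceq\kappa M^{1/2}G_tM^{1/2}$. By monotonicity of eigenvalues, $\tail_R(M\tilde G_t)\le\kappa\tail_R(MG_t)$. Hence \eqref{eq:lower} gives $\kappa\,\opt_R\ge\tau+(\ell-R)\delta$. Finally, $\tau\ge\delta$ implies $\tau+\ell\delta\le\rho\,(\tau+(\ell-R)\delta)$.
\end{proof}

\section{Conclusion}

Applying the KQ-SVD formula block by block, with a shrinkage step and the Gram matrix of the remaining queries, gives a relative-error guarantee for causal attention. The factor does not depend on the sequence length, the head dimension or the data, and it is optimal among deterministic online linear methods.

Our results concern the keys of one head with given inputs. We have run no experiments, so the gain on trained models remains to be measured. At equal width $\ell=R$ the worst-case factor is $R+1$, while Theorem~\ref{thm:hard}(b) excludes only factors very close to $1$. We leave open whether an offline or randomized method can achieve a constant factor at equal width.

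\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}[Proof of (a)]
Given positive integers $w_1,\dots,w_m$ with sum $w\ge2$, it is NP-hard to decide whether $\sum_iw_i\sigma_i=0$ for some signs $\sigma_i\in\{\pm1\}$ \citep{karp}. Index the coordinates of $\R^{m+1}$ by $0,\dots,m$. Form the scaled instance on the following $n=2m+2$ pairs $(x_t,y_t)$:
\[
(e_i,e_i)\ \ (0\le i\le m),\qquad
(e_0+e_i,\ e_0-e_i)\ \ (1\le i\le m),\qquad
\Big(\sum_{i\ge1}w_ie_i,\ e_0\Big).
\]
Take $\epsilon=2^{-n}/(16nw^2)$, so that the instance has polynomial bit length, and let $\eta=1/(8w)$.

Suppose that suitable signs exist. Put $\sigma_0=1$ and $S=\sigma\sigma^\ts$. Every term of \eqref{eq:scaled} with $s=t$ vanishes. The entries of $S-I$ lie in $[-1,1]$, so $|x_s^\ts(S-I)y_t|\le\|x_s\|_1\|y_t\|_1\le2w$. Hence
\[
\fix(S)\le4n^2w^2\epsilon^2=4^{-n}\eta^2 .
\]

Conversely, suppose that $\rank S\le1$ and $\fix(S)\le\eta^2$. The terms with $s=t$ give
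\[
|S_{ii}-1|\le\eta,\qquad
|S_{00}-S_{0i}+S_{i0}-S_{ii}|\le\eta,\qquad
\Big|\sum_{i\ge1}w_iS_{i0}\Big|\le\eta .
\]
The first two bounds imply $|S_{i0}-S_{0i}|\le3\eta$. The rank condition gives $S_{i0}S_{0i}=S_{00}S_{ii}$, which is within $3\eta$ of $1$. Therefore $|S_{i0}^2-1|\le3\eta(|S_{i0}|+1)$, that is, $\big||S_{i0}|-1\big|\le3\eta$. With $\sigma_i=\operatorname{sign}S_{i0}$ we obtain
\[
\Big|\sum_iw_i\sigma_i\Big|\le\eta+3\eta w\le\tfrac12 .
\]
The sum is an integer, so it is zero.

Thus the infimum is at most $4^{-n}\eta^2$ if the signs exist, and at least $\eta^2$ otherwise. An approximation within a factor $2^n$ distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of (b)]
We may use blocks of any size. Indeed, a block can be replaced by tokens carrying its keys and zero queries, followed by tokens carrying its queries and zero keys. The added zero vectors can be given zero codes, so $\opt_R$ does not change.

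\emph{Construction.} It is NP-hard to compute the size $\nu$ of a minimum vertex cover in a simple graph of maximum degree $3$ \citep{gjs}. Take such a graph on the vertices $1,\dots,n$, with no isolated vertex. Let $\R^d$ have one coordinate for each edge, and further coordinate vectors $z_1,\dots,z_n$ and $f_1,\dots,f_{n-1}$. Put $R=d-n$.

Let $u_s$ be the indicator vector of the edges at $s$, normalized to unit length. For $s\ne t$, the product $u_s^\ts u_t$ is at least $1/3$ if $st$ is an edge, and is $0$ otherwise. With $\Lambda=900n^3$, define
\[
M_s=\Lambda(I-u_su_s^\ts-z_sz_s^\ts)+z_sz_s^\ts,\qquad M_0=0 .
\]
These are integer matrices with $0\preceq M_s\preceq\Lambda I$, so the entries of $M_s-M_{s-1}$ have absolute value at most $\Lambda$. The matrix $d\Lambda I+M_s-M_{s-1}$ is therefore symmetric, integer and diagonally dominant. It is thus a sum of polynomially many terms $vv^\ts$ with $v=e_i$ or $v=e_i\pm e_j$. Let these vectors be the rows of $K_s$, so that
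\[
K_{\le s}^\ts K_{\le s}=sd\Lambda I+M_s .
\]
Let $Q_t=f_t^\ts$ for $t<n$, and let the rows of $Q_n$ be all the other coordinate vectors. The rows of $Q_{\ge t}$ form an orthonormal basis of a space $\mathcal V_t$ of dimension $d-t+1$.

Put $c=d\Lambda n(n+1)/2$. Every orthonormal family $g_1,\dots,g_n$ satisfies
\begin{equation}\label{eq:frame}
\sum_{t}\sum_{s\ge t}\|K_tg_s\|_2^2=c+\mu(g),
\qquad\text{where }\mu(g)=\sum_sg_s^\ts M_sg_s .
\end{equation}
We show that
\begin{equation}\label{eq:vc}
c+\nu-\tfrac14\le\opt_R\le c+\nu .
\end{equation}
An approximation within a factor $1+1/(4(c+n))$ then determines $\nu$. This proves (b), since $c$ is polynomial in $n$ and the instance has at least $n$ tokens.

\emph{Upper bound in \eqref{eq:vc}.} Fix a minimum vertex cover. Let $g_s=z_s$ for $s$ in the cover and $g_s=u_s$ otherwise. This family is orthonormal, lies in $\mathcal V_n$, and has $\mu(g)=\nu$. Let $\mathcal U_t$ be the orthogonal complement of $g_t,\dots,g_n$ in $\mathcal V_t$, which has dimension $R$. Consider the scheme in which the columns of $A_t=B_t$ form an orthonormal basis of $\mathcal U_t$. It projects a key of block $t$ successively onto $\mathcal U_t,\mathcal U_{t+1},\dots$

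The orthogonal projection onto $\mathcal V_{t+1}$ maps $\mathcal U_t$ into $\mathcal U_{t+1}$, so on $\mathcal U_t$ it agrees with the projection onto $\mathcal U_{t+1}$. Hence only the first projection of a key changes a coordinate that is still to be read. The total error of a key $k$ in block $t$ is therefore the squared distance between its projections onto $\mathcal V_t$ and $\mathcal U_t$, which is $\sum_{s\ge t}(k^\ts g_s)^2$. By \eqref{eq:frame} the scheme has error $c+\nu$, and Lemma~\ref{lem:append} gives $\opt_R\le c+\nu$.

\emph{Lower bound in \eqref{eq:vc}.} Fix $Z,Y$ with error $\mathcal E$, and define $N_t$ as in the proof of Theorem~\ref{thm:main}. Since $Q_{\ge t}$ has orthonormal rows, $N_t$ is an orthogonal projector of rank at least $d-t+1-R=n-t+1$. By \eqref{eq:mono} the ranges of the $N_t$ are nested. We can thus choose orthonormal vectors $g_n,g_{n-1},\dots,g_1$ in turn with $g_t\in\mathcal R(N_t)$. Then $N_t\succeq\sum_{s\ge t}g_sg_s^\ts$, so \eqref{eq:comp} and \eqref{eq:frame} give $\mathcal E\ge c+\mu(g)$.

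It remains to show that $\mu(g)\ge\nu-\frac14$, and we may assume that $\mu(g)\le n$. Write $g_s=\alpha_su_s+\beta_sz_s+r_s$ with $r_s$ orthogonal to $u_s$ and $z_s$. Then
\[
\mu(g)=\sum_s\big(\Lambda\|r_s\|_2^2+\beta_s^2\big),
\]
so $\|r_s\|_2\le\eta$ with $\eta=1/(30n)$. For an edge $st$, the orthogonality of $g_s$ and $g_t$ gives
\[
\tfrac13|\alpha_s\alpha_t|\le|(g_s-r_s)^\ts(g_t-r_t)|=|r_s^\ts g_t+(g_s-r_s)^\ts r_t|\le2\eta .
\]
Hence $\{s:\alpha_s^2\le6\eta\}$ is a vertex cover. Each of its members has $\beta_s^2\ge1-6\eta-\eta^2\ge1-7\eta$. Therefore $\mu(g)\ge\nu(1-7\eta)\ge\nu-\frac7{30}>\nu-\frac14$.
\end{proof}

\end{document}
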